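\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PPP}{\mathbb{P}}
\newcommand{\UN}{\mathbf{1}}

\begin{document}

\title{An Exchange Argument for Lossless Transmission
with Empirical Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless source, correlated with the state of a memoryless channel, has
to be recovered without loss while the empirical distribution of all the
symbols approaches a given target. Alphabets are finite and the encoder is
non-causal. Le Treust showed that the target is achievable when a
single-letter quantity is positive, and not achievable when it is negative.
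We give a short and complete proof of this theorem. The achievability part
has no random code, no rates, and no covering, packing or matching lemma.
We take a best code, overwrite a part of it with one codeword, and average
the inequality saying that the code has not improved. The converse is the
classical telescoping sum, followed by one compactness argument.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Coding with non-causal knowledge of the channel state goes back to Gel'fand
and Pinsker \cite{GP}. Kim, Sutivong and Cover \cite{KSC} asked how much of
the state itself can be conveyed to the decoder. In empirical coordination
\cite{CPC}, a code is judged by the joint frequencies of the symbols that it
produces. Le Treust \cite{LT14} combined these questions: the source is
correlated with the state, the decoding is lossless, and the joint
frequencies are prescribed. His theorem gives the information constraint of
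this problem.

The achievability proof in \cite{LT14} uses a random codebook with two
layers, and the covering and packing lemmas. Hybrid coding
\cite{MLK,CS,LT15} reduces the codebook to one layer. The shortest route
known to us replaces both lemmas by the Poisson matching lemma of Li and
Anantharam \cite{LA,LL}. Each of these proofs builds a random code and then
analyzes the competition between its codewords.

In this paper, we prove the theorem without building a code. There are
finitely many codes of a given length, so one of them has the largest
probability of success $\pi$. We overwrite its encoder on a set $\mc{E}$ and
its decoder on a set $\mc{D}$, using a single codeword, as shown in
Fig.~\ref{fig:Exchange}. The successes gained cannot outweigh the successes
lost. When we add up a suitable family of such exchanges, the losses total at
most $(1+\delta)\pi$, for any chosen $\delta>0$. If the information
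constraint is positive, the gains total almost $1$ by the law of large
numbers. Hence $\pi$ is close to $1$.

\begin{figure}[!ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{r|c|c|}
\multicolumn{1}{r}{} & \multicolumn{1}{c}{$y\in\mc{D}$}
 & \multicolumn{1}{c}{$y\notin\mc{D}$}\\ \cline{2-3}
$a\in\mc{E}$ & new codeword & not counted\\ \cline{2-3}
$a\notin\mc{E}$ & not counted & unchanged\\ \cline{2-3}
\end{tabular}
\caption{One exchange. The encoder observes $a=(u^n,s^n)$ and the decoder
observes $y$. New successes are counted only on $\mc{E}\times\mc{D}$. An old
success can be lost only if $a\in\mc{E}$ or $y\in\mc{D}$.}
\label{fig:Exchange}
\end{figure}

Sec.~\ref{sec:Model} fixes the model and Sec.~\ref{sec:Main} states the
theorem. Sec.~\ref{sec:Previous} compares our proof with the earlier ones and
lists the ideas that it borrows, and Sec.~\ref{sec:Conclusion} concludes. The
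full proof is in App.~\ref{sec:Ach} and \ref{sec:Conv}.

\section{System Model}\label{sec:Model}

We use the model of \cite{LT14}. The alphabets $\mc{U}$, $\mc{S}$, $\mc{X}$,
$\mc{Y}$ of source, state, input and output are finite.\footnote{They are
called discrete in \cite{LT14}, where typical sequences and Fano's inequality
are used in their finite-alphabet forms. The converse needs this restriction.
Over a noiseless channel with alphabet $\mathbb{N}$, the encoder could write
$U^n$ in $X_1$ and send $0$ afterwards. It would achieve the target $X=0$,
whose information constraint is at most $-H(U)$.} The pairs $(U_i,S_i)$ are
i.i.d.\ with distribution $\PP(u,s)$. The channel is memoryless, with
transition probability $\TT(y|x,s)$. We write $\|\cdot\|$ for half of the
$\ell_1$ norm and $\UN\{\cdot\}$ for an indicator. Logarithms are in base
$2$.

\begin{definition}
A code $c=(f,g)$ of length $n$ consists of two maps
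\begin{equation}
f:\mc{U}^n\times\mc{S}^n\to\mc{X}^n,\qquad g:\mc{Y}^n\to\mc{U}^n .
\end{equation}
It sends $X^n=f(U^n,S^n)$ and returns $\hat{U}^n=g(Y^n)$. Let $Q^n$ be the
empirical distribution of the $n$ tuples $(U_i,S_i,X_i,Y_i,\hat{U}_i)$. For a
target $\QQ(u,s,x,y,\hat{u})$ and a tolerance $\varepsilon>0$, set
\begin{equation}
\PP_{\sf e}(c)=\PPP\big(\|Q^n-\QQ\|\ge\varepsilon\big)
+\PPP\big(\hat{U}^n\ne U^n\big).
\end{equation}
\end{definition}

\begin{definition}
The target $\QQ$ is achievable if, for every $\varepsilon>0$ and every large
enough $n$, some code of length $n$ has $\PP_{\sf e}(c)\le\varepsilon$.
\end{definition}

\section{The Coordination Theorem}\label{sec:Main}

Consider a target of the form
\begin{equation}\label{eq:Product}
\PP(u,s)\,\QQ(x|u,s)\,\TT(y|x,s)\,\UN\{\hat{u}=u\}.
\end{equation}
Let $\mathbb{Q}$ be the set of its extensions $\tilde{\QQ}$ by an auxiliary
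random variable $W$, with a finite alphabet of any size, such that
$Y-(X,S)-(U,W)$ is a Markov chain. The information constraint is
\begin{equation}\label{eq:Phi}
\Phi(\QQ)=\max_{\tilde{\QQ}\in\mathbb{Q}}
\Big(I(U,W;Y)-I(W;S|U)-H(U)\Big).
\end{equation}
App.~\ref{sec:Conv} shows that the maximum is attained, and that infinite
alphabets for $W$ would not change it.

\begin{theorem}[Le Treust {\cite[Theorem III.1]{LT14}}]\label{theo:Main}
Let the alphabets be finite.
\begin{enumerate}
\item A target $\QQ$ is achievable if and only if
\begin{equation}\label{eq:Conditions}
\begin{cases}
\QQ(u,s)=\PP(u,s),\\
\QQ(\hat{u}|u)=\UN\{\hat{u}=u\},\\
\QQ(y|x,s)=\TT(y|x,s),\\
Y-(X,S)-U \text{ is a Markov chain,}
\end{cases}
\end{equation}
and the distribution \eqref{eq:Product} is achievable.
\item A target \eqref{eq:Product} with $\Phi(\QQ)>0$ is achievable.
\item A target \eqref{eq:Product} with $\Phi(\QQ)<0$ is not achievable.
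\end{enumerate}
\end{theorem}

As in \cite{LT14}, nothing is asserted when $\Phi(\QQ)=0$. Conditions
\eqref{eq:Conditions} say exactly that $\QQ$ equals \eqref{eq:Product}, so
the ``if'' of part 1) is immediate. Part 2) is proved in
App.~\ref{sec:Ach}, and the remaining assertions in App.~\ref{sec:Conv}.

Each appendix uses its own form of the quantity maximized in
\eqref{eq:Phi}. Since $I(W;S|U)+H(U)=I(U,W;U,S)$, the chain rule gives
\begin{align}
&I(U,W;Y)-I(W;S|U)-H(U)\nonumber\\
&=H(U,W|U,S)-H(U,W|Y)\label{eq:FormA}\\
&=H(Y)-H(U,S)+H(U,S|W)-H(U,Y|W).\label{eq:FormB}
\end{align}

\begin{remark}
Suppose that the decoder also observes $Z^n$, where $(U_i,S_i,Z_i)$ are
i.i.d.\ on finite alphabets. Apply Theorem~\ref{theo:Main} with state
$(U,S)$, output $(Y,Z)$ and channel $\TT(y|x,s)\PP(z|u,s)$. This gives the
side-information result of \cite{LT14} and its converse, with $I(U,W;Y,Z)$
in place of $I(U,W;Y)$.
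\end{remark}

\section{Comparison with Previous Work}\label{sec:Previous}

$\bullet$ \textit{Covering and packing.} The proof in \cite{LT14} has two
rates, three rate inequalities and four error events. Hybrid coding
\cite{MLK,CS} treats $(U,W)$ as one auxiliary variable, as observed for this
problem in \cite{LT15}, and we adopt this grouping. It still requires the
covering, packing and conditional typicality lemmas \cite{EK}, with some care
because the channel output depends on the codebook. Random binning gives
another proof, for strong coordination \cite{CLLB}. App.~\ref{sec:Ach} uses
none of these tools.

$\bullet$ \textit{Poisson matching.} The closest argument is that of
\cite{LA}, used with finite alphabets in \cite{LL}. Each possible codeword
receives an independent exponential variable, and each terminal selects the
codeword minimizing this variable divided by its posterior probability. One
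must find the law of a minimizer, bound the conditional probability that the
two minimizers coincide, and finally fix a good realization. In the notation
of App.~\ref{sec:Ach}, with $\rho=p(V|A)/p(V|Y^n)$, the result is
\begin{equation}
\pi\ge\E_p\big[\UN\{(A,X^n,Y^n)\in\mc{G}\}/(1+\rho)\big].
\end{equation}
We take from \cite{LA} the idea that the single ratio $\rho$ should govern
the error. Our bound \eqref{eq:OneShot} has
$\UN\{\rho\le\delta\}/(1+\delta)$ in place of $1/(1+\rho)$. It is somewhat
weaker at finite length, and it suffices for the theorem. In return, the
random code and the three steps above disappear. What remains is a comparison
of two deterministic codes and the integral of an indicator.

$\bullet$ \textit{Extremal codes.} Reasoning from a code that cannot be
enlarged is Feinstein's idea \cite{Fe}. For a channel without state, Barman
and Fawzi \cite[Lemma 3.2]{BF} bound the gain of one additional codeword by
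averaging against a fractional solution. Our sets $\mc{E}$ and $\mc{D}$ are
level sets with a common threshold, as in the correlated sampling of
\cite{KT,Ho}. The step that we have not seen elsewhere is to overwrite both
terminals at once and to charge the damage to the successes of the best code.
It settles covering and packing in the one inequality \eqref{eq:Exchange}.

$\bullet$ \textit{Converse.} Here the ingredients are classical. The
auxiliary variable is that of \cite{GP,LT14}, the telescoping form of the
Csisz\'ar sum identity follows Kramer \cite{Kr}, and the convex hull method
is that of \cite{WW}. Unlike \cite{LT14}, we do not condition on the event of
typicality, so there is no loss of independence to repair. One compact set
gives the existence of the maximum, the Markov chain of part 1) and the
passage to the limit.

\section{Conclusion}\label{sec:Conclusion}

For finite alphabets, all three parts of the theorem of \cite{LT14} follow
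from an exchange in a best code and a telescoping sum. Apart from the
elementary properties of entropy, the only results quoted in the proof are
the weak law of large numbers, Fano's inequality, and the compactness of the
convex hull of a compact subset of $\mathbb{R}^d$.

\appendices

\section{Proof of Achievability}\label{sec:Ach}

Let $\tilde{\QQ}\in\mathbb{Q}$ attain $\Phi(\QQ)>0$. Fix $\varepsilon>0$ and
$n$, and set $\delta=\varepsilon/4$. Let $p=\tilde{\QQ}^{\otimes n}$, and
write
\[
A=(U^n,S^n),\qquad V=(U^n,W^n).
\]
In this appendix $a,v,x,y$ denote values of $A,V,X^n,Y^n$, and $u(a)$, $u(v)$
are the source sequences contained in $a$, $v$. The letter $p$ also denotes
marginals and conditionals, a conditional being $0$ when its condition has
probability $0$. We write $\TT^n(y|x,a)$ for $n$ uses of the channel. The
Markov chain in the definition of $\mathbb{Q}$ gives
\begin{equation}\label{eq:Markov}
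p(x,y|a,v)=p(x|a,v)\,\TT^n(y|x,a).
\end{equation}
Let $\mc{G}$ be the set of $(a,x,y)$ such that the empirical distribution of
$(a,x,y,u(a))$ is at distance less than $\varepsilon$ from $\QQ$.

\smallskip
$\bullet$ \textit{Best code.} A code $(f,g)$ \emph{succeeds} at $(a,y)$ if
$g(y)=u(a)$ and $(a,f(a),y)\in\mc{G}$. Among the finitely many codes of
length $n$, let $c=(f,g)$ have the largest probability of success $\pi$. Then
$\PP_{\sf e}(c)\le2(1-\pi)$, and $\pi=\sum_{a,y}\sigma(a,y)$ with
\[
\sigma(a,y)=p(a)\,\TT^n(y|f(a),a)\,\UN\{c\text{ succeeds at }(a,y)\}.
\]

$\bullet$ \textit{Exchange.} Fix a sequence $v$ and a number $t>0$, and let
\[
\mc{E}=\{a: t\le p(v|a)\},\qquad \mc{D}=\{y: t\le\delta\,p(v|y)\}.
\]
We modify $c$ on these two sets only. For $y\in\mc{D}$, the decoder now
returns $u(v)$. For $a\in\mc{E}$, the encoder now sends an $x$ that maximizes
\begin{equation}\label{eq:Choice}
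\sum_{y\in\mc{D}}\TT^n(y|x,a)\,\UN\{(a,x,y)\in\mc{G}\}.
\end{equation}

If $a\in\mc{E}$, then $p(v|a)>0$ and so $u(v)=u(a)$. The maximum of
\eqref{eq:Choice} is therefore the probability, given $a$, that the new code
succeeds with an output in $\mc{D}$. This maximum is at least the average of
\eqref{eq:Choice} under $p(x|a,v)$. By \eqref{eq:Markov}, the successes of
the new code in $\mc{E}\times\mc{D}$ have probability at least the left side
of \eqref{eq:Exchange} below.

A pair with $a\notin\mc{E}$ and $y\notin\mc{D}$ still contributes
$\sigma(a,y)$. Together these pairs contribute at least $\pi$ minus the right
side of \eqref{eq:Exchange}. The new code is no better than $c$, hence
\begin{align}
&\sum_{(a,x,y)\in\mc{G}}p(a)\,p(x,y|a,v)\,
\UN\{a\in\mc{E},\,y\in\mc{D}\}\nonumber\\
&\qquad\le\sum_{a,y}\sigma(a,y)
\big(\UN\{a\in\mc{E}\}+\UN\{y\in\mc{D}\}\big).\label{eq:Exchange}
\end{align}

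$\bullet$ \textit{Averaging.} Integrate \eqref{eq:Exchange} over $t>0$. The
indicators on the right become $p(v|a)$ and $\delta p(v|y)$, and the one on
the left becomes the smaller of these two numbers. Now sum over $v$. The
right side is at most $(1+\delta)\pi$. On the left, keep only the terms with
$p(v|a)\le\delta p(v|y)$, each of which equals $p(a,v,x,y)$. We obtain
\begin{equation}\label{eq:OneShot}
(1+\delta)\pi\ge
p\Big((A,X^n,Y^n)\in\mc{G},\ \frac{p(V|Y^n)}{p(V|A)}\ge\frac1\delta\Big).
\end{equation}

$\bullet$ \textit{Law of large numbers.} Under $p$, the empirical
distribution converges to $\QQ$ in probability. Moreover,
\[
\log\frac{p(V|Y^n)}{p(V|A)}=\sum_{i=1}^n
\log\frac{\tilde{\QQ}(U_i,W_i|Y_i)}{\tilde{\QQ}(U_i,W_i|U_i,S_i)}
\]
is a sum of bounded i.i.d.\ terms, whose mean is $\Phi(\QQ)>0$ by
\eqref{eq:FormA}. So the right side of \eqref{eq:OneShot} is at least
$1-\delta$ for all large $n$. Then $\pi\ge1-2\delta$ and
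$\PP_{\sf e}(c)\le4\delta=\varepsilon$. This proves part 2).
\hfill$\blacksquare$

\section{Proof of the Converse}\label{sec:Conv}

$\bullet$ \textit{A compact set.} Let $\mc{R}$ be the compact convex set of
distributions of the form $r(u,s,x,y)=r(u,s,x)\TT(y|x,s)$, and define
\[
\mc{K}=\operatorname{conv}
\big\{\big(r,\;H_r(U,S)-H_r(U,Y)\big):r\in\mc{R}\big\}.
\]
Entropy is continuous, and the convex hull of a compact subset of
$\mathbb{R}^d$ is compact \cite[Theorem 17.2]{Ro}. So $\mc{K}$ is compact.

Read the weights of a convex combination as the law of $W$, and its points
$r$ as the conditional laws given $W$. Then $(q,k)\in\mc{K}$ if and only if
$(U,S,X,Y)\sim q$ can be extended by a finite-valued $W$ such that
\begin{equation}\label{eq:Member}
\begin{cases}
\PPP(y|u,s,x,w)=\TT(y|x,s),\\
k=H(U,S|W)-H(U,Y|W).
\end{cases}
\end{equation}
An infinite alphabet for $W$ gives no further point, since $\mc{K}$ contains
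the mean of any random point of $\mc{K}$. If $q$ is the marginal on
$(u,s,x,y)$ of a target \eqref{eq:Product}, then \eqref{eq:FormB} yields
\begin{equation}\label{eq:PhiK}
\Phi(\QQ)=H_q(Y)-H_q(U,S)+\max\{k:(q,k)\in\mc{K}\}.
\end{equation}
The last set is nonempty and compact, so the maximum in \eqref{eq:Phi}
exists.

\smallskip
$\bullet$ \textit{Telescoping sum.} Let $\QQ$ be any achievable target, and
let $q$ be its marginal on $(u,s,x,y)$. Take a code of length $n$ with
$\PP_{\sf e}(c)\le\varepsilon$, and an independent index $J$, uniform on
$\{1,\dots,n\}$. The tuple $(U_J,S_J,X_J,Y_J,\hat{U}_J)$ has law
$\bar{\QQ}=\E[Q^n]$, hence
\[
\|\bar{\QQ}-\QQ\|\le\E\|Q^n-\QQ\|\le2\varepsilon .
\]
We also have $(U_J,S_J)\sim\PP$ and $\PPP(\hat{U}_J\ne U_J)\le\varepsilon$.
As $\varepsilon$ is arbitrary, $\QQ$ satisfies the first two lines of
\eqref{eq:Conditions}.

Set $W_i=(U^n,Y^{i-1},S_{i+1}^n)$ and $W=(J,W_J)$. Given $(U^n,S^n)$, the
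outputs $Y_i$ are independent with laws $\TT(\cdot|X_i,S_i)$. So the first
line of \eqref{eq:Member} holds for $(U_J,S_J,X_J,Y_J)$ and $W$. If $\bar{q}$
is the law of these four symbols, then $(\bar{q},k)\in\mc{K}$, where
\begin{align}
nk&=\sum_{i=1}^n\big[H(S_i|W_i)-H(Y_i|W_i)\big]\label{eq:C1}\\
&=\sum_{i=1}^n\big[H(U^n,Y^{i-1},S_i^n)-H(U^n,Y^i,S_{i+1}^n)\big]
\label{eq:C2}\\
&=H(U^n,S^n)-H(U^n,Y^n)\label{eq:C3}\\
&\ge nH_q(U,S)-nH_{\bar{q}}(Y)-1-n\varepsilon\log|\mc{U}|.\label{eq:C4}
\end{align}
Eq.~\eqref{eq:C1} holds because $W_i$ contains $U_i$.\\
Eq.~\eqref{eq:C2} adds $H(W_i)$ to both entropies.\\
Eq.~\eqref{eq:C3} is what remains after the sum telescopes.\\
Eq.~\eqref{eq:C4} uses that the pairs $(U_i,S_i)$ are i.i.d., the bound
$H(Y^n)\le\sum_iH(Y_i)\le nH(Y_J)$, and Fano's inequality
$H(U^n|Y^n)\le1+n\varepsilon\log|\mc{U}|$.

\smallskip
$\bullet$ \textit{Limit.} Take such codes with $\varepsilon\to0$ and
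$n\to\infty$. Then $\bar{q}\to q$, and along a subsequence $(\bar{q},k)$
converges to a point $(q,k^\star)\in\mc{K}$. In particular $q\in\mc{R}$,
which gives the last two lines of \eqref{eq:Conditions}. Thus the achievable
target $\QQ$ equals \eqref{eq:Product}, and part 1) is proved. Finally,
\eqref{eq:C4} gives $k^\star\ge H_q(U,S)-H_q(Y)$, so $\Phi(\QQ)\ge0$ by
\eqref{eq:PhiK}. This proves part 3).\hfill$\blacksquare$

\begin{thebibliography}{18}

\bibitem{GP}
S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random
parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp.~19--31,
1980.

\bibitem{KSC}
Y.-H. Kim, A.~Sutivong, and T.~Cover, ``State amplification,'' \emph{IEEE
Trans. Inf. Theory}, vol.~54, no.~5, pp.~1850--1859, 2008.

\bibitem{CPC}
P.~Cuff, H.~Permuter, and T.~Cover, ``Coordination capacity,'' \emph{IEEE
Trans. Inf. Theory}, vol.~56, no.~9, pp.~4181--4206, 2010.

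\bibitem{LT14}
M.~Le~Treust, ``Correlation between channel state and information source with
empirical coordination constraint,'' in \emph{Proc. IEEE ITW}, 2014,
pp.~272--276. arXiv:1501.05501.

\bibitem{MLK}
P.~Minero, S.~H. Lim, and Y.-H. Kim, ``A unified approach to hybrid coding,''
\emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, pp.~1509--1523, 2015.

\bibitem{CS}
P.~Cuff and C.~Schieler, ``Hybrid codes needed for coordination over the
point-to-point channel,'' in \emph{Proc. 49th Allerton Conf.}, 2011,
pp.~235--239. arXiv:1110.0425.

\bibitem{LT15}
M.~Le~Treust, ``Empirical coordination with two-sided state information and
correlated source and state,'' in \emph{Proc. IEEE ISIT}, 2015.
arXiv:1506.04812.

\bibitem{LA}
C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability
via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67,
no.~5, pp.~2624--2651, 2021. arXiv:1812.03616.

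\bibitem{LL}
Y.~Liu and C.~T. Li, ``One-shot coding over general noisy networks,'' 2024.
arXiv:2402.06021.

\bibitem{EK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge
University Press, 2011.

\bibitem{CLLB}
G.~Cervia, L.~Luzzi, M.~Le~Treust, and M.~R. Bloch, ``Strong coordination of
signals and actions over noisy channels with two-sided state information,''
\emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, 2020. arXiv:1801.10543.

\bibitem{Fe}
A.~Feinstein, ``A new basic theorem of information theory,'' \emph{IRE Trans.
Inf. Theory}, vol.~4, no.~4, pp.~2--22, 1954.

\bibitem{BF}
S.~Barman and O.~Fawzi, ``Algorithmic aspects of optimal channel coding,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1038--1045, 2018. Lemma
number as in arXiv:1508.04095.

\bibitem{KT}
J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for classification
problems with pairwise relationships: Metric labeling and Markov random
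fields,'' \emph{J. ACM}, vol.~49, no.~5, pp.~616--639, 2002.

\bibitem{Ho}
T.~Holenstein, ``Parallel repetition: Simplification and the no-signaling
case,'' \emph{Theory of Computing}, vol.~5, pp.~141--172, 2009.

\bibitem{Kr}
G.~Kramer, ``Teaching IT: An identity for the Gelfand--Pinsker converse,''
\emph{IEEE Inf. Theory Soc. Newsletter}, vol.~61, no.~4, 2011.

\bibitem{WW}
H.~S. Witsenhausen and A.~D. Wyner, ``A conditional entropy bound for a pair
of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21,
no.~5, pp.~493--501, 1975.

\bibitem{Ro}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}
\end{document}
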